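# Speed versus Stability of Imitation in Cyclic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two large populations play a cyclic 2 × 2 game. Individuals revise their strategy with a strictly improving rule after sampling $n$ others in their own role. Call a rule stabilizing if, in continuous time, it leads from all interior states to the Nash equilibrium in every such game, whatever the revision rates of the two populations. We characterize the stabilizing rules for all $n$. We then show that a stabilizing rule under which each strategy can spread exponentially when rare is at most three times as fast as the sequential proportional observation rule SPOR$_n$. No smaller constant works for all $n$, and no constant works without the assumption on rare strategies. Finally, SPOR$_n$ ($n\ge2$) is undominated among the stabilizing rules with the same sample size if and only if $n\le6$.

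## 1 Introduction

An imitation rule can be judged by how quickly it spreads the better strategy in a fixed environment. It can also be judged by whether it brings interacting populations to equilibrium. For small samples the two criteria appear to agree. With one observation, the best improving rules generate the replicator dynamic (Schlag, 1998), which cycles in Matching Pennies. A second observation permits faster learning (Schlag, 1999), and the faster rule also damps the cycles.

Hofbauer and Schlag (2000) established this damping and extended it to a rule SPOR$_n$ for every sample size $n\ge2$.¹ They left the optimality of SPOR$_n$ open for $n>2$, and there is reason to doubt it. A very large sample practically reveals which strategy is better. Yet as $n$ grows, SPOR$_n$ only approaches the adjusted replicator dynamic of Maynard Smith (1982), under which a small payoff advantage is exploited slowly.

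In this paper we ask how much faster than SPOR$_n$ an improving rule can be if it is to stabilize all cyclic 2 × 2 games at all revision rates. To answer this we first determine all such rules. The known sufficient condition is contraction of a suitable volume (Hofbauer and Sigmund, 1988; Hofbauer and Schlag, 2000; see Ritzberger and Weibull, 1995, for a related instability result). It was used for aggregate monotone dynamics, a class that imitation based on several observations easily leaves (compare Mertikopoulos and Viossat, 2022). We show that a contraction condition of this kind is both sufficient and necessary, for arbitrary strictly improving rules.

The closest converse results we know concern passivity. Mabrok and Shamma (2016) and Park, Shamma and Martins (2018) obtain necessary conditions for stability by letting payoffs have dynamics of their own. Abdelraouf, Gupta and Shamma (2026) destabilize higher order replicator dynamics through an eigenvalue with positive real part. Neither device is available here: our games are static, and the eigenvalues at the equilibrium always have real part zero.

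Thus we can measure what stability costs. Among rules that let a rare strategy spread exponentially, no sample size allows a stabilizing rule to be more than three times as fast as the adjusted replicator dynamic, and the factor three is sharp. The slowness of SPOR$_n$ is shared by every rule that has these two of its properties.

¹ We follow the model and terminology of the 1998 discussion paper version.

## 2 Improving imitation

Each individual has two strategies, 1 and 2. Payoffs are normalized to lie in $[0,1]$, and payoff distributions have finite support. An *environment* $e=(P,Q)$ consists of the payoff distributions of the two strategies, whose means we denote by $a$ and $b$. It *favors* 1 if $a>b$, favors 2 if $a<b$, and is a *tie* if $a=b$. We write $\delta_z$ for the point mass at $z$ and put $\beta_u=u\delta_1+(1-u)\delta_0$. If a proportion $p$ of an infinite population plays strategy 1, the average payoff is $\pi=pa+(1-p)b$.

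A revising individual knows the last strategy and payoff of herself and of $n$ randomly sampled members of her population. These are $N=n+1$ independent and identically distributed observations. A *rule* with sample size $n$ is any map
$$F:(\{1,2\}\times[0,1])^N\to[0,1],$$
giving the probability that she next plays strategy 1. Its *drift* is $f(p,e)=\mathbb EF-p$. If a proportion $\gamma$ revises, then $p$ changes by $\gamma f(p,e)$.

Let $F_k(P,Q)$ be the expectation of $F$ given that exactly $k$ observations show strategy 1. Then
$$p+f(p,e)=\sum_{k=0}^N\binom Nk p^k(1-p)^{N-k}F_k(P,Q).\tag{1}$$
The environments supported in a finite set $S\supset\{0,1\}$ form a product of two simplices. On this product $F_k$ is a polynomial of degree at most $k$ in $P$ and at most $N-k$ in $Q$. Statements about polynomials and continuity always refer to a fixed $S$.

The rule is *strictly improving* if $(a-b)f(p,e)\ge0$ always, with strict inequality when $0<p<1$ and $a\ne b$. All rules considered below are strictly improving.

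**Lemma 1** *The drift has the form*
$$f(p,e)=p(1-p)(a-b)\,\Phi(p,e)\tag{2}$$
*with a polynomial $\Phi\ge0$. Moreover, $\Phi(0,e)=h_0(Q)$ does not depend on $P$, and $\Phi(1,e)=h_1(P)$ does not depend on $Q$.*

**Proof.** The hyperplane $a=b$ meets the interior of the product of simplices, and $f$ changes sign across it. Hence $a-b$ divides $f$. The value $f(0,(P,Q))$ does not depend on $P$, so it equals $f(0,(Q,Q))=0$. Likewise $f(1,e)=0$. This gives (2). At ties $\Phi$ is determined by continuity, so it does not depend on $S$.

By (1), $(a-b)\Phi(0,e)=NF_1-NF_0-1$ has degree at most one in $P$. So $\Phi(0,e)$ has degree zero in $P$. The case $p=1$ is symmetric. □

We call $\Phi$ the *speed* of the rule. A rule *dominates* another, in the sense of Hofbauer and Schlag, if its speed is nowhere smaller and somewhere larger.

SPOR$_n$ declares each sampled individual a success with probability equal to that individual's payoff and copies the last success. If there is none, the own strategy is kept. Its speed is $\phi_n(\pi)$, where
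$$\phi_n(u)=1+(1-u)+\dots+(1-u)^{n-1}=\frac{1-(1-u)^n}{u}.$$
The limit $1/\pi$ is the speed of the adjusted replicator dynamic.

Call a rule *responsive* if neither $h_0$ nor $h_1$ vanishes identically. This says that for each strategy there is an environment in which it spreads exponentially while rare. SPOR$_1$ has speed one. So it is responsive, and so is every rule that dominates it, which is the class within which Hofbauer and Schlag discuss optimality under multiple sampling.

There are some environments in which no rule beats SPOR$_n$.

**Lemma 2** *For every rule with sample size $n$ and all $p,u\in[0,1]$,*
$$\Phi(p,(\beta_u,\delta_0))\le\phi_n(pu),\qquad \Phi(p,(\delta_0,\beta_u))\le\phi_n((1-p)u).$$

**Proof.** By symmetry and continuity it suffices to prove the first inequality for $0<p<1$ and $u>0$. The drift is the expectation of $F-\mathbf 1\{\text{own strategy is }1\}$.

Conditional on all $N$ payoffs being zero, the observations are independent draws from some population state in the tie $(\delta_0,\delta_0)$. So this event contributes nothing to the drift. Its complement contributes at most the probability that the own strategy is 2 and some sampled payoff is 1. This probability is
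$$(1-p)\bigl(1-(1-pu)^n\bigr)=p(1-p)u\,\phi_n(pu).\qquad\square$$

### 2.1 Constructing rules

As in SPOR$_n$, turn each of the $N$ observed payoffs into a success or a failure. An observation then falls into one of four types, with probabilities
$$x=pa,\quad \bar x=p(1-a),\quad y=(1-p)b,\quad \bar y=(1-p)(1-b).$$
Put $D=x\bar y-\bar xy=p(1-p)(a-b)$.

Consider a form of degree $N$ in these four variables, each of whose coefficients lies between zero and the corresponding multinomial coefficient. Such a form equals $p+f$ for the following behavior: count the four types, and play strategy 1 with probability equal to the ratio of the two coefficients belonging to these counts.

The next lemma uses the theorem of Pólya (1928): if a form is strictly positive on the standard simplex, then its product with any sufficiently high power of the sum of the variables has positive coefficients. The idea of applying this theorem to simulate probabilities is taken from Mossel and Peres (2005).

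**Lemma 3** *Let $\Phi$ be a polynomial in $p$, $pa$ and $(1-p)b$ which is positive when $0<p<1$ and $a\neq b$. Suppose that*
$$p(a-b)\Phi<1\quad\text{and}\quad(1-p)(b-a)\Phi<1\qquad\text{for all }(p,a,b)\in[0,1]^3.\tag{3}$$
*Then $\Phi$ is the speed of a strictly improving rule with finite sample size.*

**Proof.** Regard $\Phi$ as a polynomial on the simplex of vectors $(x,\bar x,y,\bar y)$. For any $T$,
$$p+D\Phi=xU+\bar xV,\qquad U=1+\bar y\Phi-\bar xT,\quad V=1-y\Phi+xT.$$
At a point with $p>0$, the choice $T=(1-p)\Phi/p$ gives $U=V=1+(1-p)(a-b)\Phi>0$. At a point with $p=0$, every $T$ gives $U\ge1$ and $V=1-b\Phi>0$, by (3) with $a=0$.

So near each point some constant $T$ makes $U$ and $V$ positive. These conditions are convex in $T$. A partition of unity therefore gives a continuous $T$, and uniform approximation a polynomial $T$, with $U,V>0$ on the whole simplex.

Homogenize $U$ and $V$ and apply Pólya's theorem. For all large $N$, the function $p+D\Phi$ agrees on the simplex with a form of degree $N$ with nonnegative coefficients. By symmetry the same holds for $1-p-D\Phi$. The two forms add up to $(x+\bar x+y+\bar y)^N$, so the coefficients of the first lie in the required range. □

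## 3 Cyclic games and summary of results

Let $p$ and $q$ be the proportions playing strategy 1 in populations one and two. Under random matching, population one faces the environment $e_q=qe_1+(1-q)e_0$ and population two faces $e'_p=pe'_1+(1-p)e'_0$. The game is *cyclic* if $e_1$ and $e'_0$ favor one strategy while $e_0$ and $e'_1$ favor the other. It then has a unique Nash equilibrium $E=(p^*,q^*)$, which is interior.

Suppose that the populations use rules $F$ and $G$ with drifts $f$ and $g$, and that proportions $\gamma c_1,\gamma c_2\in(0,1]$ revise in each round. Then
$$p^{t+1}=p^t+\gamma c_1f(p^t,e_{q^t}),\qquad q^{t+1}=q^t+\gamma c_2\,g(q^t,e'_{p^t}).\tag{4}$$
This is the Euler scheme with step $\gamma$ for
$$\dot p=c_1f(p,e_q),\qquad\dot q=c_2\,g(q,e'_p).\tag{5}$$

We call $F$ *stabilizing* if, with $G=F$, the equilibrium is asymptotically stable under (5) and attracts the open unit square, for every cyclic game and all rates $c_1,c_2>0$.

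For a given game and given rates, we say that *play stays away from $E$* if there are $d>0$ and a neighborhood of the boundary of the square such that orbits starting there never come within distance $d$ of $E$. We require this under (5), and under (4) for all sufficiently small $\gamma$, with the same $d$ and the same neighborhood.

Call $F$ *damped* if there is a positive weight function $w$ on $(0,1)$ such that
$$p\mapsto f(p,e)/w(p)\quad\text{is nonincreasing for every environment }e.\tag{6}$$
In the coordinate $\int dp/w(p)$, two populations that revise at the same rate in the same environment then never move apart. Call $F$ *strictly damped* if, in addition, every segment joining two environments that favor different strategies contains an environment for which the function in (6) is not constant.

For SPOR$_n$ and $w=p(1-p)$, the derivative of the function in (6) is $(a-b)^2\phi_n'(\pi)$. So SPOR$_n$ is damped, and strictly damped for $n\ge2$.

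In Section 4 we prove that a rule is stabilizing if and only if it is strictly damped. If it is not damped, then no strictly improving rule used by the opponents can make up for this. Section 5 draws the consequences for speed. We find the exact upper envelope of the speeds of responsive stabilizing rules and obtain the sharp bound $\Phi\le3\phi_n(\pi)$. Stabilizing rules that are not responsive can instead approximate the best response dynamic. Finally, SPOR$_n$ is dominated for every $n\ge3$, but a dominating rule with the same sample size can be stabilizing only from $n=7$ on.

## 4 Improving dynamics for cyclic 2 × 2 games

We use the test environments $\hat e(s)=(\beta_{1/2+s},\beta_{1/2-s})$ for $|s|\le1/2$. The symbols $e_+$ and $e_-$ denote environments that favor 1 and 2, respectively.

**Lemma 4** *A rule is damped if and only if $f(p,e_+)/|f(p,e_-)|$ is nonincreasing on $(0,1)$ for all $e_+,e_-$. In that case the weight $w$ is unique up to a constant factor, and it is a polynomial that vanishes at 0 and 1.*

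**Proof.** Condition (6) clearly implies that the ratios are nonincreasing. For the converse, write
$$f(p,\hat e(s))=s^\ell\bigl(w_0(p)+O(s)\bigr)$$
with a nonzero polynomial $w_0$, which vanishes at 0 and 1. The drift has the sign of $s$, so $\ell$ is odd and $w_0\ge0$.

Insert $e_-=\hat e(s)$ into the ratio and let $s\uparrow0$. This shows that $w_0/f(\cdot,e_+)$ is nondecreasing. Similarly $w_0/|f(\cdot,e_-)|$ is nonincreasing. A zero of $w_0$ in $(0,1)$ would force $w_0$ to vanish on an interval. Hence $w_0>0$ there, and (6) holds with $w=w_0$.

If $w$ is any weight, apply (6) to $\hat e(s)$, divide by $|s|^\ell$, and let $s\to0$ from either side. Both $w_0/w$ and $-w_0/w$ are nonincreasing, so $w_0/w$ is constant. □

Every interior orbit of (5) other than $E$ turns around $E$ forever. To see this, name the strategies so that $\dot p$ has the sign of $q-q^*$ and $\dot q$ has the sign of $p^*-p$. Consider an orbit starting at an interior point with $p_0>p^*$ and $q_0>q^*$. While it stays in this quadrant it lies in $[p_0,1]\times[q^*,q_0]$, where $\dot q$ is bounded away from zero. So it crosses $q=q^*$ transversally in finite time. It does so in the interior, since the edges of the square are invariant. The other quadrants are analogous.

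Hence each of the four half-lines from $E$ parallel to the axes carries a continuous return map $\rho\mapsto R(\rho)$, where $\rho$ is the distance from $E$. Let $\Omega_\rho$ be the compact region enclosed by one turn of the orbit and the segment between $\rho$ and $R(\rho)$. It is a neighborhood of $E$ contained in the open square.

**Lemma 5** *(i) For any positive $C^1$ functions $w_1,w_2$ on $(0,1)$, the difference $R(\rho)-\rho$ has the sign of the integral over $\Omega_\rho$ of*
$$\frac{c_1}{w_2(q)}\,\partial_p\frac{f(p,e_q)}{w_1(p)}+\frac{c_2}{w_1(p)}\,\partial_q\frac{g(q,e'_p)}{w_2(q)}.\tag{7}$$
*(ii) If $R(\rho)>\rho$ for some $\rho$, then play stays away from $E$.*

**Proof.** (i) This is the argument of Bendixson and Dulac. Expression (7) is the divergence of the field obtained by dividing (5) by $w_1(p)w_2(q)$. The flux of this field through the orbit is zero, and its outward flux through the segment has the sign of $R(\rho)-\rho$.

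(ii) Let $C$ be the closure of the complement of $\Omega_\rho$ in the closed square. It is a compact, forward invariant neighborhood of the boundary and does not contain $E$. Let $T$ exceed the duration of the turn. At all times in $[T,T+1]$, the flow maps $C$ into a fixed compact set disjoint from $\Omega_\rho$.

The Euler scheme converges uniformly on bounded time intervals. So for small $\gamma$, a block of $\lceil T/\gamma\rceil$ steps of (4) maps $C$ into itself, and the intermediate states are within $\frac12\operatorname{dist}(E,C)$ of $C$. Iterating proves the claim. □

### 4.1 Behavior near the boundary

To test a rule we let the opponents revise much faster. They then spend almost all their time near a pure strategy, so population one alternates between two environments of our choice. The calculation resembles the entry–exit relations for slow–fast systems (see De Maesschalck and Schecter, 2016), but needs no result from that theory.

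**Proposition 6** *Suppose that $F$ is not damped, and let $G$ be any strictly improving rule, with any sample size. Then there are a cyclic game and rates $c_1,c_2$ for which play stays away from $E$.*

**Proof.** By Lemma 4 there are $p^*\in(0,1)$ and $e_\pm$ such that the numbers $\kappa_\pm=\partial_p\log|f(p^*,e_\pm)|$ satisfy $\kappa_+>\kappa_-$.

*The game.* Factor
$$g(q,\hat e(s))=q^{k_0}(1-q)^{k_1}\lambda(q,s),$$
where $k_0,k_1\ge1$ and $\lambda$ is a polynomial for which neither $\lambda(0,\cdot)$ nor $\lambda(1,\cdot)$ is identically zero. For $0<q<1$, $\lambda$ has the sign of $s$. Therefore
$$\lambda(j,s)=s^{\ell_j}\mu_j(s),\qquad \ell_j\text{ odd},\quad\mu_j(0)>0\qquad(j=0,1).$$
In particular, for small $s\ne0$ we have $s\lambda(q,s)>0$ for all $q\in[0,1]$.

The two numbers
$$\eta=\frac{\kappa_+}{\ell_1+2}-\frac{\kappa_-}{\ell_0+2}\qquad\text{and}\qquad\frac{\kappa_+}{\ell_0+2}-\frac{\kappa_-}{\ell_1+2}$$
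have a positive sum. Renaming the strategies of population two exchanges $\ell_0$ and $\ell_1$, so we may assume $\eta>0$.

For a small $\tau>0$, consider the cyclic game and rates
$$e_1=e_+,\qquad e_0=e_-,\qquad e'_p=\hat e(\tau(p^*-p)),\qquad c_1=1,\quad c_2=c.$$
Introduce the coordinates
$$z=p-p^*,\qquad \zeta=\frac1c\int_{q^*}^q\frac{dr}{r^{k_0}(1-r)^{k_1}}.$$
Then $q=\chi(c\zeta)$, where $\chi$ is an increasing bijection from $\mathbb R$ onto $(0,1)$ that does not depend on $c$. System (5) becomes
$$\dot z=f(p^*+z,e_{\chi(c\zeta)}),\qquad\dot\zeta=\lambda(\chi(c\zeta),-\tau z).\tag{8}$$

*The limit systems.* For every $h>0$, as $c\to\infty$ the field (8) converges uniformly on $\{\zeta\ge h\}$ to
$$\dot z=f(p^*+z,e_+),\qquad\dot\zeta=\lambda(1,-\tau z).$$
On $\{\zeta\le-h\}$ it converges uniformly to the corresponding field with $e_-$ and $\lambda(0,\cdot)$.

For small $\rho>0$, the orbit of the upper limit system through $(-\rho,0)$ returns to $\zeta=0$ at the point $(\rho',0)$ determined by
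$$\int_{-\rho}^{\rho'}z^{\ell_1}W(z)\,dz=0,\qquad W(z)=\frac{\mu_1(-\tau z)}{f(p^*+z,e_+)}.$$
Here $W(z)=W(0)(1-\kappa z+O(z^2))$ with $\kappa=\kappa_++O(\tau)$. Put $\rho'=\rho v$ and divide by $W(0)\rho^{\ell_1+1}$. Since $\ell_1$ is odd, we get
$$\frac{v^{\ell_1+1}-1}{\ell_1+1}-\kappa\rho\,\frac{v^{\ell_1+2}+1}{\ell_1+2}+O(\rho^2)=0.$$
The implicit function theorem at $(\rho,v)=(0,1)$ gives
$$\rho'=\rho+\frac{2(\kappa_++O(\tau))}{\ell_1+2}\rho^2+O(\rho^3).$$

The lower limit system carries $(\rho',0)$ to a point $(-\rho'',0)$. The same formula expresses $\rho'$ in terms of $\rho''$, with $\kappa_-$ and $\ell_0$ in place of $\kappa_+$ and $\ell_1$. Consequently
$$\rho''=\rho+2(\eta+O(\tau))\rho^2+O(\rho^3).$$
Fix first $\tau$ and then $\rho$ so small that $\rho''>\rho$.

*Finite rates.* Near each of the three points $(-\rho,0)$, $(\rho',0)$ and $(-\rho'',0)$, the velocity $\dot\zeta$ in (8) has a fixed sign and is bounded away from zero, uniformly in $c$. Also $|\dot z|\le1$. A passage through the strip $|\zeta|\le h$ near one of these points thus changes $z$ by $O(h)$, uniformly in $c$.

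Outside the strip, solutions of (8) converge on bounded time intervals to solutions of the limit systems. For small $h$, the two limit arcs meet the strip only near the three points, and they cross its boundary transversally. Letting first $c\to\infty$ and then $h\to0$ shows that $R(\rho)\to\rho''$ as $c\to\infty$, where $R$ is the return map on $\{q=q^*,\,p<p^*\}$.

Hence $R(\rho)>\rho$ for large $c$, and Lemma 5(ii) applies. □

### 4.2 Behavior near the equilibrium

Some failures of damping can be detected locally. These do not require unequal rates.

**Proposition 7** *Let $\Phi>0$ everywhere and put $L=\partial_p\log\Phi$. Suppose that for some $p^*\in(0,1)$ the value $L(p^*,e)$ is not the same for all ties $e$. Then there is a cyclic game such that, with $G=F$ and for all $c_1,c_2>0$, the equilibrium is a repeller of (5) and play stays away from $E$.*

**Proof.** Take two ties with different values of $L(p^*,\cdot)$. By continuity we may assume that their distributions all have the same support $S\supset\{0,1\}$. The segment joining them consists of ties. So there are a tie $e^*$ on it and a direction $\xi$ along it in which the derivative of $L(p^*,\cdot)$ at $e^*$ is positive.

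Perturb $\xi$ so that this derivative remains positive and the derivative $\alpha$ of $a-b$ in direction $\xi$ becomes positive. Scale $\xi$ so that $e^*+s\xi$ is an environment for $|s|\le1$. The game
$$e_q=e^*+(q-p^*)\xi,\qquad e'_p=e^*+(p^*-p)\xi$$
is cyclic, with $E=(p^*,p^*)$. With $w(p)=p(1-p)\Phi(p,e^*)$ we have
$$\partial_p\frac{f(p,e^*+s\xi)}{w(p)}=\alpha s\,\frac{\Phi(p,e^*+s\xi)}{\Phi(p,e^*)}\bigl[L(p,e^*+s\xi)-L(p,e^*)\bigr].$$
This is positive for $(p,s)$ near $(p^*,0)$ with $s\neq0$. So (7), with $w_1=w_2=w$, is positive in a punctured neighborhood of $E$.

The eigenvalues at $E$ are $\pm i\alpha w(p^*)\sqrt{c_1c_2}\ne0$, so $\Omega_\rho$ shrinks to $E$ as $\rho\to0$. By Lemma 5, $R(\rho)>\rho$ for all small $\rho$, and both claims follow. □

### 4.3 Global behavior

**Theorem 8** *A strictly improving rule is stabilizing if and only if it is strictly damped.*

*More generally, let $F$ and $G$ be damped, at least one of them strictly. Then, in every cyclic game and at all rates, $E$ is asymptotically stable under (5) and attracts the open square. Moreover, given $\varepsilon>0$ and a compact set of interior initial states, for all sufficiently small $\gamma$ the orbits of (4) from this set eventually remain within $\varepsilon$ of $E$.*

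**Proof.** We begin with the second part. Let $w_1,w_2$ be the weights of $F$ and $G$. Then (7) is a rational function which is nonpositive and not identically zero. So it is negative almost everywhere, and $R(\rho)<\rho$ for all $\rho$ on each of the four half-lines.

By continuity of $R$, the successive crossings of an orbit with each half-line converge to $E$. Both coordinates are monotone between crossings, so the orbit converges to $E$. Its late turns enclose arbitrarily small forward invariant neighborhoods of $E$. This proves asymptotic stability.

For (4), choose a closed ball $\mathcal B$ around $E$, inside the open square, whose orbits under (5) remain within $\varepsilon/2$ of $E$. Attraction is uniform on compact sets. So there is a $T$ such that, at all times in $[T,T+1]$, the flow maps both $\mathcal B$ and the given compact set into the ball of half the radius. For small $\gamma$, a block of $\lceil T/\gamma\rceil$ steps of (4) then maps both sets into $\mathcal B$, and blocks starting in $\mathcal B$ remain within $\varepsilon$ of $E$.

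It remains to show that a stabilizing rule is strictly damped. It is damped by Proposition 6. If it is not strictly damped, there are $e_+,e_-$ such that $f(\cdot,e)/w$ is constant for every $e$ on the segment between them. In the game with $e_1=e'_0=e_+$ and $e_0=e'_1=e_-$, expression (7) vanishes identically. All interior orbits are then closed, so the rule is not stabilizing. □

## 5 Application to the speed of imitation

Damping ties the speed at each state to the speeds at $p=0$ and $p=1$. There, by Lemma 1, the speed cannot depend on the payoffs of the rare strategy, because this strategy is almost never seen twice in one sample. This restriction does not weaken as the sample grows.

Put
$$m=\max\{p,1-p\},\qquad M(p,a,b)=\max\Bigl\{\min\{a,b\},\ \frac{p(a-b)}m,\ \frac{(1-p)(b-a)}m\Bigr\},$$
and read $1/0$ as $\infty$.

**Theorem 9** *1. Let $F$ be responsive and damped, with sample size $n$. This includes every responsive stabilizing rule. Then at every state and in every environment*
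$$\Phi\le\frac1{mM}\qquad\text{and}\qquad\Phi\le\Bigl(1+\frac1m\Bigr)\phi_n(\pi)\le3\,\phi_n(\pi)\le\frac3\pi.\tag{9}$$

*2. There is a sequence of responsive stabilizing rules whose speeds converge to $1/(mM)$ for all $0<p<1$ and all environments. In particular, the bound $\Phi\le3\phi_n(\pi)$ does not hold for all $n$ with any constant smaller than 3.*

**Proof of part 1.** By Lemma 4, $w=p(1-p)A(p)$ with a polynomial $A$ that is positive on $(0,1)$. By (6), the function $\Psi=\Phi/A$ is nonincreasing in $p$ if $a>b$ and nondecreasing in $p$ if $a<b$.

Since $F$ is responsive, there is a $Q$ with positive mean and $h_0(Q)>0$. In the environment $(\delta_0,Q)$, the function $\Psi$ is nondecreasing and hence bounded as $p\downarrow0$. So $A(0)>0$. Similarly $A(1)>0$, and $\Psi$ is continuous for $p\in[0,1]$.

A tie with mean in $(0,1)$ is a limit of environments favoring either strategy, so $\Psi$ is constant in $p$ there. By continuity this holds at all ties. Thus $h_0(Q)/A(0)=h_1(P)/A(1)$ whenever $P$ and $Q$ have the same mean $u$. The common value can depend only on $u$, and we call it $B(u)$.

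In an arbitrary environment, $\Psi$ therefore moves monotonically from $B(b)$ at $p=0$ to $B(a)$ at $p=1$. Hence
$$A(p)B(\max\{a,b\})\le\Phi(p,e)\le A(p)B(\min\{a,b\}).\tag{10}$$
Apply the left inequality to the two environments of Lemma 2. This gives $A(p)B(u)\le\phi_n(mu)$ for all $u$. The right inequality now yields
$$\Phi(p,e)\le\phi_n(mu)\le\frac1{mu},\qquad u=\min\{a,b\}.\tag{11}$$

By symmetry assume $a\ge b$, so that $u=b$. From $p+f\le1$ we get
$$p(a-b)\Phi\le1.\tag{12}$$
Together, (11) and (12) give $\Phi\le1/(mM)$.

For the second bound let $\psi=1/\phi_n$. Both
$$\psi(u)-u=\frac{(1-u)^n}{1+(1-u)+\dots+(1-u)^{n-1}}\qquad\text{and}\qquad\frac{\psi(u)}u=\frac1{1-(1-u)^n}$$
are nonincreasing in $u$. Since $\pi=b+p(a-b)$, it follows that
$$\psi(\pi)\le\psi(b)+p(a-b)\le\frac{\psi(mb)}m+p(a-b).$$
Multiplying by $\Phi$ and using (11) and (12), we obtain $\Phi\,\psi(\pi)\le1/m+1$. □

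**Proof of part 2.** The function $M$ is continuous on $[0,1]^3$ and lies between $a$ and $b$. Write $M=\theta a+(1-\theta)b$ with $\theta=\theta(p,a,b)\in[0,1]$, taking $\theta=1/2$ when $a=b$. Since $p/m$ is nondecreasing and $(1-p)/m$ is nonincreasing, $\theta$ is nondecreasing in $p$. We approximate $M$ by polynomials that retain this monotonicity.

For an integer $d\ge3$, let $K,I,J$ be independent binomial variables with parameters $(d^2,p)$, $(d,a)$ and $(d,b)$. Put $Z=(K/d^2,I/d,J/d)$ and
$$\Theta=\begin{cases}0&\text{if }K\le d,\\ \theta(Z)&\text{if }d<K<d^2-d,\\ 1&\text{if }K\ge d^2-d,\end{cases}\qquad M_d=\mathbb E\,[\Theta a+(1-\Theta)b].$$
This function has three properties.

(a) *$M_d$ is a polynomial in $p$, $pa$ and $(1-p)b$.* Indeed, the term with $K=k$ is $p^k(1-p)^{d^2-k}$ times a polynomial of degree at most $k$ in $a$ and at most $d^2-k$ in $b$.

(b) *As $p$ increases from 0 to 1, $M_d$ moves monotonically from $b$ to $a$.* This holds because $\Theta$ is nondecreasing in $K$.

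(c) *As $d\to\infty$, we have $M_d\ge M-o(1)$ uniformly on $[0,1]^3$, and $M_d\to M$ when $0<p<1$.* To see this, replace $\Theta a+(1-\Theta)b$ by $Y=\Theta I/d+(1-\Theta)J/d$. The expectation changes by at most $d^{-1/2}$. If $d<K<d^2-d$, then $Y=M(Z)$. Otherwise $Y\ge M(Z)-2/d$, because $M\le b+2p$ and $M\le a+2(1-p)$ on the cube. Now $\mathbb EM(Z)\to M$ uniformly, by uniform continuity. For $0<p<1$, the probability that $d<K<d^2-d$ tends to one. This proves (c).

Given $0<\varepsilon<1/2$, choose $d\ge1/\varepsilon$ with $M_d\ge M-\varepsilon$. Choose polynomials $A$ and $B$ such that on $[0,1]$
$$\frac1m-\varepsilon\le A(p)\le\frac1m,\qquad\frac1{u+2\varepsilon}-\varepsilon\le B(u)\le\frac1{u+2\varepsilon},\qquad B'<0.$$
Put $\Phi=A(p)B(M_d)$. Then $0<\Phi\le1/(m(M+\varepsilon))$ on the cube, so (3) holds. By (a) and Lemma 3, $\Phi$ is the speed of a rule, and this rule is responsive.

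With $w=p(1-p)A$ we have $f/w=(a-b)B(M_d)$. By (b), this is nonincreasing in $p$, and it is not constant if $a\ne b$. So the rule is stabilizing by Theorem 8. By (c), $\Phi\to1/(mM)$ for $0<p<1$ as $\varepsilon\to0$.

Finally, at $p=1/2$, $a=1$, $b=1/2$ we have $1/(mM)=4$, whereas $\phi_n(\pi)\le4/3$ for all $n$. □

Together with Proposition 6, part 1 has a direct meaning for the discrete dynamic. Suppose that a responsive rule with sample size $n$ is more than three times as fast as SPOR$_n$ at a single state in a single environment. Then, whichever strictly improving rule the opponents use, there are a cyclic game and rates for which play stays away from $E$, however small $\gamma$ is.

Responsiveness cannot be dropped from Theorem 9.

**Proposition 10** *There is a sequence of stabilizing rules whose drifts converge, for $0<p<1$, to $1-p$ if $a>b$ and to $-p$ if $a<b$. In particular, $\pi\Phi$ is not bounded over all stabilizing rules.*

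**Proof.** For $j\ge2$, consider the odd polynomial
$$\sigma_j(z)=\Bigl(1-\frac1j\Bigr)\frac{\int_0^z(1-t^2)^j\,dt}{\int_0^1(1-t^2)^j\,dt}.$$
On $[-1,1]$ it satisfies $|\sigma_j|<1$ and $\sigma_j(z)/z>0$, and it converges pointwise to the sign of $z$. Write $\sigma=\sigma_j(a-b)$ and $\tilde\pi=\frac12+(p-\frac12)\sigma$, and put
$$\Phi=W(p)\,\frac{\sigma}{a-b}\,\phi_j(\tilde\pi),\qquad W(p)=1-\bigl(1-p^k(1-p)^k\bigr)^i.$$
Here $k\ge1$ is a bound for the degrees of $\Phi/W$ in $a$ and in $b$, and $i\ge1$ is so large that $W\ge1-1/j$ on $[1/j,1-1/j]$.

Since $p^k(1-p)^k$ divides $W$, the function $\Phi$ is a polynomial in $p$, $pa$ and $(1-p)b$. Condition (3) follows from $W\le1$, $\phi_j(\tilde\pi)\le1/\tilde\pi$ and $\tilde\pi>\max\{p\sigma,-(1-p)\sigma\}$. So Lemma 3 provides a rule with this speed.

With $w=p(1-p)W$ we have $\partial_p(f/w)=\sigma^2\phi_j'(\tilde\pi)<0$ for $a\ne b$, so the rule is stabilizing. As $j\to\infty$, $\tilde\pi$ tends to $p$ if $a>b$ and to $1-p$ if $a<b$. Thus $f=Wp(1-p)\sigma\phi_j(\tilde\pi)$ has the stated limits. For $a>b$ the limit of $\pi\Phi$ is $\pi/(p(a-b))$, which is unbounded. □

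We now return to the optimality of SPOR$_n$ in the sense of dominance.

**Theorem 11** *Consider strictly improving rules for two strategies with a given sample size $n\ge2$.*

*1. If $n\ge3$, then some rule dominates SPOR$_n$.*

*2. If $n\ge7$, then some stabilizing rule dominates SPOR$_n$.*

*3. Let $F$ dominate SPOR$_n$. Suppose that $n\le6$, or that the speed of $F$ exceeds that of SPOR$_n$ at some tie. Then there is a cyclic game such that, with $G=F$, the equilibrium is a repeller of (5) and play stays away from $E$. This holds for all rates, including equal ones.*

*In particular, SPOR$_n$ is undominated among the stabilizing rules with sample size $n$ if and only if $n\le6$.*

**Proof.** *Parts 1 and 2.* As in Section 2.1, write $p+f$ for SPOR$_n$ as a form of degree $N$. If both strategies have a success among the $N$ observations, then either one can be the last observation. So the coefficient of every monomial divisible by $xy$ lies strictly between zero and the multinomial coefficient.

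For $j\in\{1,3\}$, $N\ge2j+2$ and small $\varepsilon>0$, we may therefore add
$$\varepsilon\,xy\,D^j(x+\bar x+y+\bar y)^{N-2j-2}$$
to this form. The resulting rule has sample size $n$ and speed $\phi_n(\pi)+\varepsilon xyD^{j-1}$, so it dominates SPOR$_n$. The choice $j=1$ proves part 1. The choice $j=3$ is possible for $n\ge7$ and gives
$$\partial_p\frac{f}{p(1-p)}=(a-b)^2\Bigl[\phi_n'(\pi)+\varepsilon\,ab(a-b)\,\partial_p\bigl(p^3(1-p)^3\bigr)\Bigr].$$
Since $\phi_n'\le-1$, the bracket is negative for small $\varepsilon$. Theorem 8 proves part 2.

*Part 3.* We have $\Phi\ge\phi_n(\pi)\ge1$. By Proposition 7, it suffices to derive a contradiction from the assumption that, for each $p\in(0,1)$, the value $L(p,e)$ is the same at all ties.

Dominance and Lemma 2 give $\Phi(p,(\delta_0,\delta_0))=n$ for all $p$. So $L=0$ at this tie, and hence at all ties. For a tie $(P,Q)$ with mean $u$, Lemmas 1 and 2 now give
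$$\Phi(p,(P,Q))=h_0(Q)=\Phi(p,(\beta_u,Q))=h_1(\beta_u)=\Phi(1,(\beta_u,\delta_0))\le\phi_n(u).$$
Thus $F$ and SPOR$_n$ have the same speed at all ties. This settles one of the two cases, and we may assume $n\le6$, that is, $N\le7$.

Fix $S$. The polynomial $\Phi-\phi_n(\pi)$ is nonnegative and vanishes on the hyperplane $a=b$, which meets the interior of its domain. So it is divisible by $(a-b)^2$, and the difference of the two drifts is divisible by $(a-b)^3$.

Let $\Delta_k$ be $F_k$ minus the corresponding quantity for SPOR$_n$. The polynomials $p^k(1-p)^{N-k}$ in (1) are linearly independent, so $(a-b)^3$ divides each $\Delta_k$. The degree bounds in $P$ and $Q$ force $\Delta_k=0$ unless $3\le k\le N-3$. This leaves only $k=3$ and $k=N-3$, for $N\in\{6,7\}$.

By the same degree bounds,
$$\Delta_{N-3}=(a-b)^3\int r\,dP$$
for some function $r$ on $S$, which is constant if $N=6$. Divide the difference of the drifts by $(1-p)^3$ and let $p\to1$. Dominance then shows that $r\ge0$.

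Take $z\in S$, $Q=\delta_0$ and $P=(1-s)\delta_1+s\delta_z$. Suppose that at least two of the $N-3$ observations of strategy 1 have payoff 1. Then at least one of them belongs to a sampled individual, and SPOR$_n$ chooses strategy 1 with certainty. This event fails with probability $O(s^2)$. Since $F\le1$, we conclude that
$$a^3s\,r(z)\le\Delta_{N-3}\le O(s^2).$$
Letting $s\downarrow0$ gives $r(z)=0$. So $\Delta_{N-3}=0$, and by symmetry $\Delta_3=0$. As $S$ was arbitrary, $F$ has the same drift as SPOR$_n$. This contradicts dominance. □

## 6 Conclusion

Whether an improving rule stabilizes all cyclic 2 × 2 games can be read off from its behavior in fixed environments: it must bring population states together in one common metric. For responsive rules this requirement limits the use that can be made of a large sample. A strictly improving rule cannot at once be stabilizing, let rare strategies spread exponentially, and come arbitrarily close to best response.

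This gives SPOR$_n$ a justification for every $n\ge2$ that does not appeal to the simplicity of sequential evaluation. No responsive stabilizing rule with the same sample size is anywhere more than three times as fast. A stabilizing rule with that sample size can dominate it only if $n\ge7$, and then the two drifts differ only at third order in the payoff difference. The adjusted replicator dynamic acquires a corresponding role as a speed limit, up to the factor three, for all sample sizes at once.

Two restrictions remain. Our rules are defined for two strategies. Also, the necessity of damping, and with it the speed limit, uses the freedom to choose the ratio of the revision rates. Theorem 11 holds at equal rates as well, but we do not know whether stability at equal rates alone bounds the speed of responsive rules uniformly in $n$.
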